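\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Why does the fictitious monopoly work?]{Why does the fictitious monopoly work?\\
A short proof for symmetric Markov oligopolies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rinc\'on--Zapatero gave formulas for a fictitious monopoly that reproduces a smooth, interior, symmetric Markov Perfect Nash Equilibrium of a nonrenewable resource oligopoly. We give a short proof of his theorem, in finite horizon and for stationary equilibria in infinite horizon, by writing down the monopolist's value function. Once a sign in the bequest function is corrected, the first order conditions hold with no further assumption. Global optimality holds, for the appropriate sign of the free constant, under two conditions implicit in the original argument: the fictitious dynamics is monotone in the extraction rate, and the equilibrium rule is feasible for it. Examples show that neither condition can be omitted.
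\end{abstract}

\maketitle

\section{Introduction}

Slade asked in \cite{Slade} when competing firms behave as if they jointly maximized one ``fictitious'' objective. The question is closely tied to the potential games of \cite{MS}, and it has been studied for differential games in \cite{DLLP} and, with open loop strategies, in \cite{FH}.

Rinc\'on--Zapatero \cite{RZ} took up the case of Markov strategies. His main result, \cite[Theorem 1]{RZ}, attaches an explicit monopoly to a symmetric oligopoly that extracts a nonrenewable resource. The monopoly has an arbitrary discount rate and a fictitious dynamics, and its optimal rule is the equilibrium rule of the firms. The proof, which is the only one we know, starts from a quasilinear system of partial differential equations for the equilibria of a general differential game. The system is specialized to the oligopoly and to an unknown control problem, the coefficients are matched, and the resulting equations are integrated. This yields the first order conditions of the monopoly. To pass to optimality one still needs the finite horizon sufficiency theorem quoted there from \cite{RMM}, a check of its maximum condition, and a separate argument in infinite horizon.

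We replace all of this by a direct verification. If $V$ is the value function of a firm, and $r$ and $\rho$ are the discount rates of the firms and of the monopolist, then the monopolist's shadow price is a constant multiple of $(V_x)^{\rho/r}$. Her value function is the discounted integral of her Hamiltonian with the stock held fixed. One identity, \eqref{identity} below, then measures the loss from any departure from the equilibrium rule. Only calculus is used. We need no general system of equilibrium equations, no sufficiency theorem, no concavity of the fictitious payoff or bequest, and no transversality assumption.

The first order conditions, which are what the computation in \cite{RZ} establishes, are obtained for every smooth interior symmetric equilibrium. For global optimality we make explicit two hypotheses that \cite{RZ} uses but does not list in the theorem: the fictitious dynamics is monotone, and the equilibrium rule is feasible for it. If either is omitted, the assertion of optimality is false. We also correct the sign of the bequest function.

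The formulas for the monopoly belong to \cite{RZ}, and our tools have known origins. Equation \eqref{p} is the symmetric scalar case of the system in \cite{RMM,RZ}, obtained here by one differentiation; see \cite{DW} for a related treatment of games with one state variable. Identity \eqref{identity} is the classical verification argument \cite{FR}, with the excess function of Weierstrass as remainder. Recovering preferences from a policy is the inverse optimal problem of \cite{Kurz}. Raising the shadow price to a power is an instance of the freedom, described in \cite[Section 2]{CHO}, to reassign marginal utilities across optimal paths. The small shift of the stock used in infinite horizon is the device of \cite{DN}; see also \cite{HHJ}.

Section \ref{game} describes the oligopoly and Section \ref{question} the monopoly. Section \ref{proof} contains the whole proof and ends with the theorem. Section \ref{applications} treats two special cases and Section \ref{conclusion} concludes. The counterexamples are in Appendix \ref{examples}, on which the proof does not depend. As in \cite{RZ}, the equilibrium is given, and its existence is not at issue.

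\section{The symmetric oligopoly and its Hamilton--Jacobi--Bellman equation}\label{game}

Each of $N$ firms chooses an extraction rate $u^i$ in an interval $U$. The stock lies in an open interval $X$ and obeys $\dot y=-\sum_j u^j$, $y(t)=x$. Firm $i$ receives
\[
\int_t^T e^{-r(s-t)}L(u^i,u_{-i})\,ds+e^{-r(T-t)}B(y(T)),
\]
where $r>0$, the functions $L$ and $B$ are of class $\mathcal C^2$, and $L$ is symmetric in the rates $u_{-i}$ of the rivals. When $T=\infty$ there is no bequest, and the resource constraint is expressed by $X=(0,\infty)$, $U\subseteq[0,\infty)$. When $T<\infty$ the two intervals are arbitrary.

Let $m(u)=L_{u^1}(u,\dots,u)$ be the marginal utility of own extraction at a symmetric profile. The two indexes of \cite{RZ} are
\begin{equation}\label{e}
e_1(u)=-\frac{m(u)}{m'(u)},\qquad
e_{-1}(u)=-\frac{\sum_{j\ne1}L_{u^j}(u,\dots,u)}{(N-1)\,m'(u)},
\end{equation}
with $e_{-1}=0$ if $N=1$. It is assumed there that $L_{u^1}>0$ and $e_1>0$. Accordingly we assume $m>0$ and $m'<0$.

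We keep the framework of \cite[Section 2]{RZ}, in which equilibria are smooth and interior and satisfy the Hamilton--Jacobi--Bellman (HJB) equation in the classical sense. Thus, in a \emph{symmetric Markov Perfect Nash Equilibrium} (MPNE), every firm uses the same $\mathcal C^1$ rule $\phi(t,x)$, with values in the interior of $U$. The solutions of $\dot y=-N\phi(s,y)$ stay in $X$ for the whole horizon. The value function $V$ of a firm is $\mathcal C^1$, equals $B$ at time $T<\infty$, and satisfies
\begin{equation}\label{HJB}
rV-V_t=\max_{v\in U}\bigl\{L(v,\phi,\dots,\phi)-(v+(N-1)\phi)V_x\bigr\},
\end{equation}
with the maximum at $v=\phi$. When $T=\infty$, both $\phi$ and $V$ are independent of $t$. Because the maximum is interior,
\begin{equation}\label{V}
V_x=m(\phi),\qquad rV-V_t=H(\phi),\qquad\text{where }H(u)=L(u,\dots,u)-Nu\,m(u).
\end{equation}

\section{The question and the candidate monopoly}\label{question}

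In the control problem $\mathrm{OC}=(\ell,\rho,f,b)$, a monopolist chooses the common extraction rate $v(s)\in U$ to maximize
\[
J(t,x;v)=\int_t^T e^{-\rho(s-t)}\ell(v(s))\,ds+e^{-\rho(T-t)}b(z(T)),
\qquad \dot z=f(v),\quad z(t)=x.
\]
A control is \emph{feasible} if it is piecewise continuous and its path $z$ stays in $X$. This class contains the controls generated by the admissible feedback rules of \cite{RZ}. When $T=\infty$ we put $b=0$ and read $J$ as the upper limit of the integrals over $[t,S]$ as $S\to\infty$. For the equilibrium rule the limit will be shown to exist.

\begin{definition}
OC \emph{rationalizes} $\phi$ if, from every $(t,x)$, the feedback $v(s)=\phi(s,z(s))$ is feasible and maximizes $J(t,x;\cdot)$ over all feasible controls.
\end{definition}

Fix $\rho\ge0$, with $\rho>0$ if $T=\infty$, and a constant $C$. Put $\kappa=\rho/r$ and $G(u)=\exp\bigl(-\kappa\int du/e_1(u)\bigr)$.\footnote{The proof uses only $\rho=\kappa r$. It therefore also covers $r=\rho=0$ with $T<\infty$, for any $\kappa\ge0$.} The monopoly of \cite[Theorem 1]{RZ} is
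\begin{align}
f(u)&=-Nu+(N-1)\bigl(e_1(u)-e_{-1}(u)\bigr),\label{f}\\
\ell(u)&=Cf(u)G(u)+C\kappa\int\frac{f(u)}{e_1(u)}\,G(u)\,du,\label{l}\\
b(x)&=-C\int G(\phi(T,x))\,dx\quad\text{if }T<\infty,\qquad b=0\quad\text{if }T=\infty.\label{b}
\end{align}
Since $-1/e_1=(\log m)'$, we may take $G=m^\kappa$; another primitive only rescales $C$ by a positive factor. In \cite{RZ} the constant in \eqref{b} is printed as $C$. The case $N=1$, $\rho=r$ shows why it should be $-C$: then \eqref{l} and \eqref{b} give $\ell=-CL$ and $b=-CB$, up to additive constants.

The two hypotheses needed for optimality are the following.
\begin{enumerate}
\item[(H1)] The function $f$ is monotone on $U$.
\item[(H2)] The solutions of $\dot z=f(\phi(s,z))$ stay in $X$ for the whole horizon.
\end{enumerate}
Hypothesis (H1) is weaker than the condition $f'\ne0$ used in \cite[Section 5.1]{RZ}, where the costate is defined as $-\ell'/f'$. Hypothesis (H2) says that the monopolist is able to play $\phi$. It is presupposed in \cite[Section 3]{RZ}, where the monopoly is given the same feasible set as the game.

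\section{Verification of the equivalent control problem}\label{proof}

\subsection{The shadow price}
Set
\[
\gamma=-Cm^\kappa,\qquad h=\ell+\gamma f .
\]
Then $\gamma'=C\kappa G/e_1$, and $h$ is the integral term of \eqref{l}. Also $H'=\sum_{j\ne1}L_{u^j}-(N-1)m-Nu\,m'$. Hence \eqref{f} and \eqref{l} say exactly that
\begin{equation}\label{slopes}
H'=f\,m',\qquad h'=f\,\gamma'.
\end{equation}

By \eqref{V}, $V_x$ and $V_t$ are $\mathcal C^1$. Differentiating $rV-V_t=H(\phi)$ in $x$, we find that $p=V_x=m(\phi)>0$ satisfies
\begin{equation}\label{p}
rp-p_t=f(\phi)\,p_x .
\end{equation}
Multiply by $-C\kappa p^{\kappa-1}$. For $q=-Cp^\kappa=\gamma(\phi)$ this gives
\begin{equation}\label{q}
\rho q-q_t=f(\phi)\,q_x=\partial_x\bigl(h(\phi)\bigr).
\end{equation}
When $T<\infty$, formula \eqref{b} says that $q(T,x)=b'(x)$.

\subsection{The value function}
Holding the stock fixed at $x$, define
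\begin{equation}\label{W}
W(t,x)=\int_t^T e^{-\rho(s-t)}h(\phi(s,x))\,ds+e^{-\rho(T-t)}b(x),
\end{equation}
so that $W=h(\phi)/\rho$ when $T=\infty$. Then
\begin{equation}\label{Weq}
\rho W-W_t=h(\phi),\qquad W_x=q.
\end{equation}
The first equation is immediate. The second is \eqref{q} when $T=\infty$. When $T<\infty$, \eqref{q} shows that the $x$--derivative of the integrand in \eqref{W} is $-\partial_s\bigl(e^{-\rho(s-t)}q(s,x)\bigr)$, and the boundary term at $T$ cancels $e^{-\rho(T-t)}b'(x)$.

At the shadow price $\gamma(u)$, the Hamiltonian at $u$ exceeds the Hamiltonian at $v$ by
\begin{equation}\label{D}
D(u,v):=h(u)-\ell(v)-\gamma(u)f(v)=\int_v^u\bigl(f(w)-f(v)\bigr)\gamma'(w)\,dw,
\end{equation}
where we used $\ell(v)=h(v)-\gamma(v)f(v)$ and \eqref{slopes}. Since $f$ is continuous, $D(u,v)=o(|v-u|)$ as $v\to u$. So $v\mapsto\ell(v)+qf(v)$ has derivative zero at $v=\phi$.

Along a feasible path, \eqref{Weq} and \eqref{D} show that $e^{-\rho(s-t)}W(s,z(s))$ has derivative $-e^{-\rho(s-t)}\bigl(\ell(v)+D(\phi,v)\bigr)$. Therefore, for every finite $S\in[t,T]$,
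\begin{equation}\label{identity}
\begin{split}
\int_t^S e^{-\rho(s-t)}\ell(v)\,ds&+e^{-\rho(S-t)}W(S,z(S))\\
&=W(t,x)-\int_t^S e^{-\rho(s-t)}D\bigl(\phi(s,z),v\bigr)\,ds .
\end{split}
\end{equation}

We have not yet used (H1) or (H2). Assume both from now on, and take any $C\neq0$ such that $Cf$ is nondecreasing. Since $\gamma'/C\ge0$, formula \eqref{D} gives $D\ge0$, while $D(u,u)=0$.

\subsection{Finite horizon}
For $S=T$ the left side of \eqref{identity} is $J(t,x;v)$. Hence $J(t,x;v)\le W(t,x)$ for every feasible $v$, with equality for the feedback $\phi$, which is feasible by (H2).

\subsection{Infinite horizon}\label{infinite}
Take $t=0$. We first determine some signs. Equation \eqref{p} reads $f(\phi)\phi'=-re_1(\phi)<0$, so $\phi'$ and $f(\phi)$ have constant and opposite signs. A velocity that is a negative nondecreasing function of the stock exhausts the stock in finite time, because its speed never drops. The velocity $-N\phi$ of the game does not exhaust it, so $\phi'>0$ and $f(\phi)<0$. By (H2) the velocity $f(\phi)$ does not exhaust it either, so $f$ cannot be nondecreasing. Thus $C<0$ and $W'=q>0$.

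Under the feedback $\phi$ the stock falls, so $W(z(S))\le W(x)$, and \eqref{identity} gives
\[
\int_0^S e^{-\rho s}\ell(\phi(z))\,ds\ge W(x)-e^{-\rho S}W(x).
\]
Now let $v$ be any feasible control, with path $z$, and let $\varepsilon>0$. The same function $v(s)$ produces the path $z+\varepsilon\ge\varepsilon$ from $x+\varepsilon$. For that path, \eqref{identity} gives
\[
\int_0^S e^{-\rho s}\ell(v)\,ds\le W(x+\varepsilon)-e^{-\rho S}W(\varepsilon).
\]
Let $S\to\infty$ and then $\varepsilon\to0$. We obtain $J(0,x;v)\le W(x)$ for every feasible $v$, and the payoff integral of $\phi$ converges to $W(x)$.\footnote{For either horizon with $X=(0,\infty)$, the same shift shows that nothing is gained by letting $z$ reach $0$, if $b(0)$ is read as $b(0+)$.}

This completes the proof of the theorem.

\begin{theorem}[cf.\ {\cite[Theorem 1]{RZ}}]\label{main}
Let $\phi$ be a symmetric MPNE in the sense of Section \ref{game}. Let $\rho\ge0$, with $\rho>0$ if $T=\infty$, and let $\mathrm{OC}=(\ell,\rho,f,b)$ be given by \eqref{f}--\eqref{b}.
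\begin{enumerate}
\item[(i)] For every $C$, the rule $\phi$ satisfies the first order conditions of OC with costate $q=-C(V_x)^{\rho/r}$. That is, $\ell(v)+qf(v)$ is stationary at $v=\phi$, the equation $q_t+f(\phi)q_x=\rho q$ holds, and $q(T,\cdot)=b'$ if $T<\infty$.
\item[(ii)] Under {\rm(H1)} and {\rm(H2)}, OC rationalizes $\phi$ for every $C\ne0$ such that $Cf$ is nondecreasing. Its value function is \eqref{W}.
\end{enumerate}
\end{theorem}

\begin{remark}
If $C\rho\neq0$, dividing the costate equation by $\gamma'(\phi)$ gives $\phi_t+f(\phi)\phi_x=\rho\gamma(\phi)/\gamma'(\phi)$, which is the form in which \cite{RZ} states the first order conditions. If $C=0$ or $\kappa=0$, then $\gamma$ is constant and $D\equiv0$, so the formulas degenerate.
\end{remark}

\begin{remark}
As in \cite[Theorem 1]{RZ}, the monopolist controls one rate. To let her choose $N$ rates $v^1,\dots,v^N$ with mean $\bar v$, use the dynamics $f(\bar v)$ and the payoff $\ell(\bar v)-\sum_i(v^i-\bar v)^2$. In case (ii) the profile $(\phi,\dots,\phi)$ is then optimal.
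\end{remark}

\section{Applications}\label{applications}

\subsection{Equal discount rates}
Suppose that $f$ is nonincreasing and that (H2) holds. Take $\rho=r$ and $C=-1$. Then $\gamma=m$, and by \eqref{slopes} and \eqref{V} the constants of integration can be chosen so that $h=H$, $b=B$ and $W=V$. The monopolist has the value function of a single firm, and her payoff is
\[
\ell(u)=H(u)-m(u)f(u)=L(u,\dots,u)-Nu\,m(u)\,\mathrm{CI}(u),
\]
where $\mathrm{CI}(u)=(N-1)(e_1(u)-e_{-1}(u))/(Nu)$, for $u\neq0$, is the Competition Index of \cite{RZ}.

\subsection{Cobb--Douglas preferences}
Let $T=\infty$, $U=(0,\infty)$ and
\[
L=\frac{(u^1)^{1-\alpha}}{1-\alpha}\prod_{j\ne1}(u^j)^{1-\beta},
\qquad 0<\alpha\ne1,\qquad a:=\alpha-(N-1)(1-\beta)>0.
\]
Here $m=u^{-a}$ and $H=\bigl(\frac1{1-\alpha}-N\bigr)u^{1-a}$, so \eqref{slopes} gives
\[
f(u)=-\theta u,\qquad \theta=\frac{1-a}{a}\Bigl(\frac1{1-\alpha}-N\Bigr).
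\]
Thus (H1) holds. If a symmetric MPNE exists, then $\theta>0$, because the inequality $f(\phi)<0$ in Section \ref{infinite} was obtained from the game alone. The equation $\dot z=-\theta\phi(z)$ is then a rescaling in time of $\dot y=-N\phi(y)$, so (H2) holds too. With $C=-1/\theta$, the equilibrium is rationalized by the isoelastic utility with $\ell'(u)=-\gamma(u)f'(u)=u^{-a\rho/r}$.

\section{Conclusion}\label{conclusion}

The fictitious dynamics is the slope $H'/m'$ of a firm's equilibrium Hamiltonian with respect to its shadow price. Along this dynamics the shadow price grows at the rate $r$, so its power $\rho/r$ grows at the rate $\rho$. This is Hotelling's rule for the monopolist. When the dynamics is monotone and the equilibrium rule is feasible for it, identity \eqref{identity} turns that rule into global optimality. We have not considered the asymmetric games in the appendixes of \cite{RZ}.

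\appendix

\section{Neither hypothesis can be omitted}\label{examples}

In both examples $N=2$, $r=1$ and $X=U=(0,\infty)$. The utility is additively separable, and it is increasing and strictly concave in own extraction, so it meets the assumptions of \cite[Section 4]{RZ}. We exhibit a smooth rule with $0<\phi(x)\le x$ such that $V=H(\phi)$ satisfies $V'=m(\phi)$. The bound on $\phi$ keeps the stock of the game positive, and concavity gives \eqref{HJB}. Integrating \eqref{HJB} along a unilateral deviation then shows that $\phi$ is an MPNE, provided that $T<\infty$ and $B=V$, or that $T=\infty$ and $L$ and $V$ are bounded.

\begin{proposition}
There is a symmetric MPNE with $T<\infty$ that satisfies {\rm(H2)} and is not rationalized by \eqref{f}--\eqref{b} for any $C\ne0$ and $\rho>0$.
\end{proposition}

\begin{proof}
Let $L=\log u^1+\frac12\int_0^{u^2}w^{-1}\sin w\,dw$, where $u^2$ is the rival's rate. Then
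\[
m=\frac1u,\qquad H'=\frac{1+\frac12\sin u}{u},\qquad f=-u\bigl(1+\tfrac12\sin u\bigr).
\]
Let $\phi$ be the inverse of $u\mapsto u+\frac12(1-\cos u)$, and let $B=V=H(\phi)$. Then $0<\phi(x)\le x$ and $V'=1/\phi$, as required. Since $-\frac32u\le f(u)<0$, every positive multiple of $\phi$ is feasible for the monopolist. In particular (H2) holds.

We have $f'(\pi)>0>f'(2\pi)$. Whatever the sign of $C$, the function $Cf$ is therefore strictly decreasing on some open interval $I$, and \eqref{D} gives $D(u,v)<0$ for distinct $u,v\in I$. Choose $x$ and $\delta>0$ with $\phi(x)$ and $(1+\delta)\phi(x)$ in $I$. If $t<T$ is close to $T$, the feedback $(1+\delta)\phi$ has $D<0$ along its whole path from $(t,x)$. By \eqref{identity} it earns more than $W(t,x)$, which is the payoff of $\phi$.
\end{proof}

\begin{proposition}
There is a symmetric MPNE with $T=\infty$ for which $f'<0$ and the monopoly has no feasible control.
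\end{proposition}

\begin{proof}
Let $L(v,w)=-e^{-v}+(w-1)e^{-w}$. Then $m=e^{-u}$, $H=-(u+2)e^{-u}$ and $f=-1-u$. The rule $\phi(x)=\sqrt{1+2x}-1$ satisfies $0<\phi(x)\le x$ and $(1+\phi)\phi'=1$. Hence $V=H(\phi)$ has $V'=e^{-\phi}$. Both $L$ and $V$ are bounded, so $\phi$ is an MPNE. In the monopoly $\dot z<-1$ under every control, so the stock leaves $X$ in finite time.
\end{proof}

\end{document}
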